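# A sharp small-gain theorem for discrete-time adaptive fuzzy control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the small-gain condition can be relaxed when the unknown nonlinearities of a discrete-time quasi-Linear Parameter Varying (qLPV)/Takagi–Sugeno (TS) system are learned online. The state is measured, the nonlinearities enter through a matrix of uniformly full column rank, and each is a globally Lipschitz, possibly unbounded, function of one scalar premise variable. Suppose that a strict dissipation inequality certifies an $\ell_2$ gain $\gamma$ from the estimation errors to the premise variables. We prove that an evolving constant-consequent TS estimator, with a fixed and sufficiently large number of rules, gives global exponential input-to-state stability whenever the Lipschitz constant $L$ satisfies
$$\gamma L<\frac{(N+1)^{1+1/N}}{N}.$$
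Here $N$ counts each nonlinearity twice, or once if it is known to be odd. For one nonlinearity, the classical bound $1$ becomes $3\sqrt3/2$, or $4$ in the odd case. This is a special case of a formula that also uses the energy-to-peak gain. The formula is optimal among conditions based on these two gains: we construct known TS plants that no deterministic causal controller can stabilize at the threshold. Offline Linear Matrix Inequality (LMI) synthesis conditions are given for matched and sector-bounded nonlinearities.

## Highlights

- Learning $s$ Lipschitz nonlinearities of one variable each multiplies the small-gain margin by an explicit factor, which is optimal in the worst case over plants.
- Stability is global and exponential, with bounded memory. No minimum-phase, relative-degree, excitation or compact-region assumption is used.
- For a stable linear loop $T$ with one matched nonlinearity, $L\|T\|_2<2$ suffices.

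## 1. Introduction

Adaptive control is expected to tolerate more uncertainty than robust control. For a robust design, the small-gain theorem [1] states how much can be guaranteed: a loop of gain $\gamma$ withstands a nonlinearity of gain $L$ if $\gamma L<1$. This paper finds the corresponding statement for a loop that learns the nonlinearity.

Our starting point is the work of Campos and Quadros [2], who combine a local estimator with LMI synthesis for plants in TS form [3, 4]. Their estimator has constant consequents and a memory that is linear in the number of rules. In one of their examples, the adaptive LMIs admit a wider sector than the robust ones. Their ultimate bounds assume that the approximation error stays bounded along the trajectory. With finitely many constant consequents, this amounts to assuming that the nonlinearity itself stays bounded along it. They propose, as future work, evolving rule bases [5] with offline LMIs, and output feedback.

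For unbounded nonlinearities, some restriction is unavoidable. Xie and Guo [6] proved that $x_{k+1}=u_k+\varphi(x_k)+w_k$ can be stabilized for all $L$-Lipschitz $\varphi$ exactly when $L<3/2+\sqrt2$. Later work gave impossibility bounds for higher-order systems [7], and treated minimum-phase plants [8] and networks [9]. Recently, Liu [10] showed that the threshold for the first-order plant in $\mathbb R^d$ is $1+(\ln d)/(2d)+O((\ln\ln d)/d)$, and Yao [11] stabilized the scalar plant with six stored records.

The stabilization results in this line rely on an input that can assign the next value of the premise variable. We know of no sharp criterion that applies to general plants, including those with unstable zeros, state-dependent matrices or mismatched nonlinearities.

The contributions of this article, all under Assumption 1 below, are as follows:

- A local estimator that keeps the last $r$ samples as fuzzy rules. Its error energy is bounded, with constant one in the noise-free case, by the growth of the explored interval (Theorem 1).
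- An adaptive small-gain theorem for loops that satisfy a strict dissipation inequality (Theorem 2), with $H_\infty$ and $H_2$ versions (Corollaries 1 and 2).
- Offline LMI conditions for matched and sector-bounded nonlinearities (Theorems 3 and 4).
- A converse showing that, in the worst case over plants, no deterministic controller improves the margin (Theorem 5).

Several tools are borrowed. The estimate is the midpoint rule of Lipschitz interpolation [12, 13]. The potential argument in Theorem 1 adapts the one that Kimber and Long [14] used for linear interpolation. The form of our state bound follows Miller's results for linear plants [15]. The converse builds the nonlinearity along the trajectory, as in [6], and visits half-lines cyclically, as in star search [16].

**Notation:** Norms of vectors are Euclidean, $(a)_+=\max\{a,0\}$, $\operatorname{sgn}0=1$, and $\mathbf 1$ is a vector of ones. For symmetric matrices, $>0$ means positive definite and $*$ marks blocks given by symmetry. The successor of a state $x$ is $x^+$. Disturbances with negative time index are zero.

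## 2. Problem statement

Consider the system
$$x_{k+1}=A(x_k)x_k+B(x_k)u_k+G(x_k)\varphi(z_k)+w_k,\qquad z_k=Cx_k, \tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, premise vector $z_k\in\mathbb R^s$ and unknown disturbance $w_k$. The matrices are known and have the TS form
$$[A\ \ B\ \ G](x)=\sum_{i=1}^{r_m}\mu_i(x)[A_i\ \ B_i\ \ G_i],\qquad \mu_i\ge0,\quad \sum_i\mu_i=1 .$$

**Assumption 1.** The matrix $G^T(x)G(x)$ is positive definite, uniformly in $x$. The unknown function is $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_s(z_s))$, where $\varphi_j:\mathbb R\to\mathbb R$ is $L_j$-Lipschitz and $L_j>0$ is known. A given set of $s_o\ge0$ components is known to be odd.

Any known finite interval of slopes can be centered at zero by moving a linear term into $A$. We write
$$N=2s-s_o$$
for the number of half-lines on which something has to be learned.

We use control laws $u_k=\pi(x_k,\hat\varphi_k)$, where $\hat\varphi_k\in\mathbb R^s$ estimates $\varphi(z_k)$. The estimation error is $e_k=\varphi(z_k)-\hat\varphi_k$.

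**Assumption 2.** There are a function $V$, bounded above and below by positive multiples of $\|x\|^2$, and constants $\eta\in(0,1)$, $c_w>0$, $\nu_j>0$, $\lambda_j>0$ and $\tau_j\ge0$, such that
$$V(x^+)\le(1-\eta)V(x)+\sum_{j=1}^s\nu_j\left(e_j^2-\tau_jz_j^2\right)+c_w\|w\|^2, \tag{2}$$
$$V(x)\ge\nu_j\lambda_jz_j^2,\qquad j=1,\dots,s, \tag{3}$$
for all $x$, $\hat\varphi$, $w$ and all admissible $\varphi$, when $u=\pi(x,\hat\varphi)$.

The admissible functions are those of Assumption 1, or any given subset of them. Assumption 2 does not involve the adaptation law. For $s=1$, it certifies an $\ell_2$ gain $\tau_1^{-1/2}$ and an energy-to-peak gain $\lambda_1^{-1/2}$ from $e$ to $z$. The problem is to find the largest Lipschitz constants for which these data guarantee stabilization.

## 3. Local Model Estimation

Once $x_{k+1}$ is measured, we can compute
$$(G^TG)^{-1}G^T\left(x_{k+1}-Ax_k-Bu_k\right)=\varphi(z_k)+\omega_k,\qquad \omega_k=(G^TG)^{-1}G^Tw_k,$$
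with the matrices evaluated at $x_k$. Each component is estimated separately, so we drop the index $j$ in this section.

Let $\bar z_k=z_k$ and $\theta_k=\varphi(z_k)+\omega_k$. For an odd component, both are multiplied by $\operatorname{sgn}z_k$, so that $\bar z_k=|z_k|$. Sample $i$ creates the rule

> IF $\bar z$ is near $\bar z_i$ THEN the nonlinearity equals $\theta_i$.

At time $k$, the rule base contains the samples $i\ge0$ with $k-r\le i<k$. If two centers coincide, the newer rule is used. The *neighbors* of a point $p$ are the nearest centers on each side of it, or $p$ alone if it is a center. With $i$ running over the neighbors, define
$$\hat f_k(p)=\tfrac12\min_i\left(\theta_i+L|p-\bar z_i|\right)+\tfrac12\max_i\left(\theta_i-L|p-\bar z_i|\right). \tag{4}$$
The estimate is $\hat\varphi_k=\hat f_k(\bar z_k)$, multiplied by $\operatorname{sgn}z_k$ for an odd component. We set $\hat\varphi_0=0$.

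With one neighbor, (4) returns its consequent. With two neighbors $a<b$, having consequents $\theta_a$ and $\theta_b$, it returns $(1-h)\theta_a+h\theta_b$, where $h$ is
$$\frac12+\frac{L\,(p-(a+b)/2)}{|\theta_b-\theta_a|}$$
saturated to $[0,1]$ (any $h$ will do if $\theta_a=\theta_b$). Thus (4) is a constant-consequent TS model with trapezoidal memberships and at most two active rules.

To bound its error, fix a starting time $k_0\ge0$. For $k_0<k\le k_0+r$, let

$$d_k=\text{the distance from }\bar z_k\text{ to the smallest interval containing }\bar z_{k_0},\dots,\bar z_{k-1}.$$

All of $\bar z_{k_0},\dots,\bar z_{k-1}$ are centers at time $k$. Suppose first that the consequents are exact. Write $p=\bar z_k$ and, for a center $a$,
$$I_a=[\varphi(a)-L|p-a|,\ \varphi(a)+L|p-a|].$$
Then $\hat f_k(p)$ is the midpoint of the intersection $J$ of the neighbors' intervals, and $\varphi(p)\in J$. If $a'$ lies between $a$ and $p$, the Lipschitz bound gives $I_{a'}\subset I_a$. Hence $J\subset I_a$ for *every* center $a$.

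Define the potential
$$\Pi_k=\frac12\sum_{(a,b)}\left[L^2(b-a)^2-(\varphi(b)-\varphi(a))^2\right]\ge0,$$
where $(a,b)$ runs over pairs of adjacent points of the set $\{\bar z_{k_0},\dots,\bar z_k\}$. We claim that
$$e_k^2+\Pi_k-\Pi_{k-1}\le L^2d_k^2. \tag{5}$$
If $p$ is one of $\bar z_{k_0},\dots,\bar z_{k-1}$, both sides vanish. Two cases remain.

*The point $p$ is outside their range.* Let $a$ be the nearest of them and $\Delta=\varphi(p)-\varphi(a)$. Since $\varphi(p)\in J\subset I_a$, we have $|e_k|\le(Ld_k+|\Delta|)/2$. Therefore $e_k^2\le(L^2d_k^2+\Delta^2)/2$. The potential increases by $(L^2d_k^2-\Delta^2)/2$, and (5) follows.

*The point $p$ is between adjacent points $a<b$.* Define nonnegative numbers by
$$2u_\pm=L(p-a)\pm(\varphi(p)-\varphi(a)),\qquad 2v_\pm=L(b-p)\pm(\varphi(b)-\varphi(p)).$$
The term $2(u_++v_+)(u_-+v_-)$ of the potential is replaced by $2u_+u_-+2v_+v_-$. So the potential decreases by $2(u_+v_-+u_-v_+)$. Moreover,
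$$0\in J-\varphi(p)\subset[-2u_+,2u_-]\cap[-2v_-,2v_+].$$
Hence $|e_k|\le\max\{\min(u_+,v_-),\min(u_-,v_+)\}$, and $e_k^2\le u_+v_-+u_-v_+$. This proves (5).

Since $\Pi_{k_0}=0$, summing (5) bounds the error energy for exact consequents. Noise changes (4) by at most $\max_{k-r\le i<k}|\omega_i|$, because the neighbors depend only on the centers. Young's inequality then gives the following result.

**Theorem 1.** *Under Assumption 1, for every $k_0\ge0$, $0\le H\le r$ and $\varepsilon>0$, each component of the estimator satisfies*
$$\sum_{k=k_0+1}^{k_0+H}e_k^2\le(1+\varepsilon)L^2\sum_{k=k_0+1}^{k_0+H}d_k^2+\left(1+\frac1\varepsilon\right)r\sum_{i=k_0-r}^{k_0+H}\omega_i^2 .$$

The bound holds from any starting time, even while older rules are being discarded. This is what allows a bounded memory at no cost in the margin.

## 4. Adaptive Small-Gain Conditions

For $\tau\ge0$ and $\lambda>0$, define the margin
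$$\mathcal L_N(\tau,\lambda)=\min_{\rho>1}\frac{\sqrt{\tau+\lambda(\rho^2-1)}}{1-\rho^{-N}}. \tag{6}$$
By Theorem 1, the errors can supply energy only at the price of enlarging an explored interval. The next lemma shows that, below the margin, this energy cannot sustain the enlargement.

**Lemma 1.** *Let $0\le g_j<\mathcal L_N(\tau_j,\lambda_j)^2$ for all $j$. There is $\Gamma_0\ge1$, depending only on $N$ and the numbers $g_j,\tau_j,\lambda_j$, with the following property. Let $\bar z_{j,0},\dots,\bar z_{j,H}$ be real sequences, nonnegative for the odd components, and define $d_{j,k}$ as above with $k_0=0$. If $W_0=W_1>0$,*
$$W_{k+1}=W_k+\sum_j\nu_j\left(g_jd_{j,k}^2-\tau_j\bar z_{j,k}^2\right)_+,\qquad 1\le k\le H, \tag{7}$$
*and $\nu_j\lambda_j\bar z_{j,k}^2\le W_k$ for all $j$ and $0\le k\le H$, then $W_{H+1}\le\Gamma_0W_1$.*

*Proof.* Consider the function $[\tau_j+\lambda_j(\sigma^{2\alpha}-1)]/(1-1/\sigma)^2$ of $\sigma>1$. It tends to infinity as $\sigma\downarrow1$ and as $\sigma\to\infty$, uniformly for $\alpha\in[1/(2N),1/N]$. Its minimum is therefore continuous in $\alpha$. At $\alpha=1/N$, the minimum is $\mathcal L_N(\tau_j,\lambda_j)^2$. So we can fix $\alpha\in(0,1/N)$ such that
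$$g_j(1-1/\sigma)^2-\tau_j\le\lambda_j(\sigma^{2\alpha}-1)\qquad\text{for all }\sigma\ge1\text{ and all }j. \tag{8}$$

Let $b_{j,k}=\sqrt{W_k/(\nu_j\lambda_j)}$. This is nondecreasing in $k$, so it bounds $|\bar z_{j,0}|,\dots,|\bar z_{j,k}|$. By (7),
$$\frac{W_{H+1}}{W_1}\le\prod_{j=1}^s\prod_{k=1}^H(1+t_{j,k}),\qquad t_{j,k}=\frac{(g_jd_{j,k}^2-\tau_j\bar z_{j,k}^2)_+}{\lambda_jb_{j,k}^2}.$$
A factor differs from one only if $\bar z_{j,k}$ is a new maximum or a new minimum of its sequence. Fix $j$ and consider the steps at which the maximum moves from a value $a$ to $a'=\bar z_{j,k}=a+d_{j,k}$. They are of two kinds.

*Steps with $a<b_{j,1}$.* All but the last stay inside $[-b_{j,1},b_{j,1}]$, so their lengths add up to at most $2b_{j,1}$. The last has length at most $2b_{j,k}$. Thus $\sum(d_{j,k}/b_{j,k})^2\le8$ over these steps, and their factors have product at most $\exp(8g_j/\lambda_j)$.

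*Steps with $a\ge b_{j,1}$.* Put $\sigma=a'/a$, so that $d_{j,k}=a'(1-1/\sigma)$. From (8) and $a'\le b_{j,k}$ we get $1+t_{j,k}\le(a'/a)^{2\alpha}$. These bounds telescope, and their product is at most
$$(b_{j,H}/b_{j,1})^{2\alpha}\le(W_{H+1}/W_1)^\alpha .$$

New minima are new maxima of $-\bar z_{j,k}$. For an odd component, they include no step of the second kind. Steps of the second kind therefore occur on at most $N$ half-lines, and
$$\frac{W_{H+1}}{W_1}\le\exp\Big(16\sum_j\frac{g_j}{\lambda_j}\Big)\left(\frac{W_{H+1}}{W_1}\right)^{N\alpha}.$$
Since $N\alpha<1$, the lemma follows. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that*
$$L_j<\mathcal L_N(\tau_j,\lambda_j),\qquad j=1,\dots,s.$$
*There is $r_0$ such that, for each $r\ge r_0$, the closed loop with estimator (4) satisfies*
$$\|x_k\|^2\le c\,2^{-k/r}\left(\|x_0\|^2+\|\varphi(0)\|^2\right)+c\sum_{i=0}^{k-1}2^{-(k-i)/r}\|w_i\|^2,\qquad k\ge0, \tag{9}$$
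*for some constant $c$. Neither $r_0$ nor $c$ depends on $x_0$, on the disturbance or on the admissible $\varphi$.*

*Proof.* Choose $\varepsilon>0$ such that $g_j=(1+\varepsilon)L_j^2<\mathcal L_N(\tau_j,\lambda_j)^2$ for all $j$. By Assumption 1, we may enlarge $c_w$ so that $\sum_j\nu_j\omega_{j,k}^2\le c_w\|w_k\|^2$. Define
$$V_k=V(x_k),\qquad U_k=V_k+V_{k+1},\qquad E(a,b)=c_w\left[1+r\left(1+\tfrac1\varepsilon\right)\right]\sum_{i=a-r}^{b}\|w_i\|^2 .$$

Fix $k_0\ge0$ and $0\le H\le r$. For $0\le l\le H$, summing (2) and applying Theorem 1 gives
$$V_{k_0+l+1}+\eta\sum_{k=k_0+1}^{k_0+l}V_k\le V_{k_0+1}+E(k_0,k_0+H)+\sum_{k=k_0+1}^{k_0+l}\sum_j\nu_j\left(g_jd_{j,k}^2-\tau_j\bar z_{j,k}^2\right). \tag{10}$$
Take any $W_0=W_1>U_{k_0}+E(k_0,k_0+H)$, and define $W_2,\dots,W_{H+1}$ by (7), with time counted from $k_0$. The right side of (10) is at most $W_{l+1}$. Hence $V_{k_0+l}\le W_l$ for $0\le l\le H$, and (3) shows that Lemma 1 applies.

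The left side of (10) at $l=H$ is therefore at most $\Gamma_0W_1$. Letting $W_1$ decrease to its lower bound, we obtain
$$\sum_{k=k_0}^{k_0+H}U_k\le\Gamma_1\left[U_{k_0}+E(k_0,k_0+H)\right],\qquad \Gamma_1=\frac{3\Gamma_0}{\eta}. \tag{11}$$
The constant $\Gamma_1$ does not depend on $r$.

We now use the standard passage from summability to exponential decay. Write $E=E(k_0,k_0+r)$. Applying (11) from each starting time $k\in[k_0,k_0+r]$ gives $U_{k_0+r}\le\Gamma_1(U_k+E)$. Averaging over $k$ and using (11) again,
$$U_{k_0+r}\le\frac{\Gamma_1^2}{r+1}\left(U_{k_0}+E\right)+\Gamma_1E .$$
For $r\ge r_0=\lceil2\Gamma_1^2\rceil$, it follows that
$$U_{k_0+r}\le\tfrac12U_{k_0}+2\Gamma_1E(k_0,k_0+r).$$
Iterating, and using (11) for the first $r$ steps, we find a constant $c'$ with
$$U_k\le c'\,2^{-k/r}U_0+c'\sum_{i=0}^k2^{-(k-i)/r}\|w_i\|^2 .$$
Finally, $V_k\le U_{k-1}$ for $k\ge1$. Since $e_0=\varphi(z_0)$, inequality (2) bounds $U_0$ by a multiple of $\|x_0\|^2+\|\varphi(0)\|^2+\|w_0\|^2$. This gives (9). ∎

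In particular, without disturbances the state converges exponentially to zero.

**Corollary 1.** *Let Assumption 1 hold, and let $V$ be as in Assumption 2 but required to satisfy only (2), with $\tau_j=\gamma^{-2}$ for all $j$. The conclusion of Theorem 2 holds if*
$$\gamma\max_jL_j<\kappa_N=\frac{(N+1)^{1+1/N}}{N}.$$

*Proof.* Taking $e=0$ and $w=0$ in (2) gives (3) with $\lambda_j=\tau_j$. The minimum of $\rho/(1-\rho^{-N})$ is attained at $\rho^N=N+1$, so $\mathcal L_N(\tau,\tau)=\kappa_N\sqrt\tau$. ∎

The first values are $\kappa_1=4$, $\kappa_2=3\sqrt3/2\approx2.598$, $\kappa_3\approx2.117$ and $\kappa_4\approx1.869$. For large $s$, $\kappa_{2s}=1+(\ln s)/(2s)+O(1/s)$, which has the same leading terms as the threshold in [10].

Now consider a linear plant with matched nonlinearities, for which the loop is
$$x^+=A_cx+Ge+w,\qquad T(q)=C(qI-A_c)^{-1}G,$$
with $A_c$ Schur stable. By the strict bounded real lemma, Corollary 1 applies with any $\gamma>\|T\|_\infty$. The $H_2$ norm can be used instead.

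**Corollary 2.** *For this linear loop, under Assumption 1 with $s=1$, the conclusion of Theorem 2 holds if $L\|T\|_2<2$. If $\varphi$ is known to be odd, it holds if $L\|T\|_2<\big(\tfrac{1+\sqrt5}{2}\big)^{5/2}\approx3.330$.*

*Proof.* For small $\eta,\varepsilon>0$, let $P>0$ solve $P=(1-\eta)^{-1}A_cPA_c^T+GG^T+\varepsilon I$. The matrix
$$P^{-1/2}\left[(1-\eta)^{-1/2}A_cP^{1/2}\quad G\quad\sqrt\varepsilon\, I\right]$$
has orthonormal rows. Hence $V=x^TP^{-1}x$ satisfies $V(x^+)\le(1-\eta)V(x)+e^2+\|w\|^2/\varepsilon$. Also $z^2\le CPC^T\,V(x)$, and $CPC^T\to\|T\|_2^2$ as $\eta,\varepsilon\to0$.

It remains to evaluate (6) at $\tau=0$. For $N=2$, the minimizer is $\rho=\sqrt2$. For $N=1$, it is $\rho=(1+\sqrt5)/2$. These give the stated constants. ∎

*Remark (output feedback).* Suppose that the plant matrices are constant and only $y=C_yx$ is measured. Assume that an unknown-input observer exists [17], in the sense that some $Z$ satisfies $ZC_yG=G$ and makes $(I-ZC_y)A$ Schur stable. Let
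$$\hat x^+=A\hat x+Bu+Z\left(y^+-C_y(A\hat x+Bu)\right).$$
The error $\tilde x=x-\hat x$ obeys the stable equation $\tilde x^+=(I-ZC_y)(A\tilde x+w)$. The estimate $\hat x$ obeys (1) with disturbance $A\tilde x+G(\varphi(Cx)-\varphi(C\hat x))+w-\tilde x^+$, which is bounded by a multiple of $\|\tilde x\|+\|w\|$. Running the controller and estimator on $\hat x$ therefore gives exponential input-to-state stability with the same margin.

## 5. LMI Controller Synthesis

Fix $\tau\ge0$ and $\lambda>0$ with $\mathcal L_N(\tau,\lambda)>1$. Examples are $\tau=\lambda>\kappa_N^{-2}$ and, for $N=2$, $\tau=0$ with $\lambda>1/4$. By the homogeneity of (6), it suffices to obtain Assumption 2 with $\tau_j=\tau L_j^2$ and $\lambda_j=\lambda L_j^2$.

As in [2], we use $V(x)=x^TP(x)^{-1}x$ with $P(x)=\sum_i\mu_i(x)P_i$, together with a slack matrix $M$ [18]. The other variables are $\bar K_i$ and $Y=\operatorname{diag}(y_1,\dots,y_s)$. Let $C_j$ be row $j$ of $C$, and set
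$$R_i=M+M^T-P_i,\qquad K(x)=\sum_i\mu_i(x)\bar K_iM^{-1},\qquad \nu_j=1/y_j .$$
In both cases below, the conditions are
$$Q_{ip\ell}+Q_{pi\ell}>0\quad\forall\, i\le p,\ \forall\,\ell,\qquad \begin{bmatrix}R_i&*\\ \sqrt\lambda\,L_jC_jM&y_j\end{bmatrix}\ge0\quad\forall\, i,j. \tag{12}$$
The diagonal blocks of $Q_{ii\ell}$ will make $R_i$, $P_\ell$ and $Y$ positive definite, so $M$ is invertible. Since $M^TP^{-1}M\ge M+M^T-P$, the second family in (12) gives (3) by a Schur complement. Only (2) remains to be shown.

### 5.1. Matched Nonlinearity

Suppose that $G(x)=B(x)F(x)$ for a known $F$, and apply
$$u_k=K(x_k)x_k-F(x_k)\hat\varphi_k. \tag{13}$$
Then $x^+=x^\circ+w$, where $x^\circ=(A+BK)x+Ge$. With $D=\sqrt\tau\operatorname{diag}(L_j)$, take
$$Q_{ip\ell}=\begin{bmatrix}R_i&*&*&*\\0&Y&*&*\\A_iM+B_i\bar K_p&G_iY&P_\ell&*\\DCM&0&0&Y\end{bmatrix}. \tag{14}$$
Sum these matrices with weights $\mu_i(x)\mu_p(x)\mu_\ell(x^+)$, and enlarge the first block to $M^TP(x)^{-1}M$. A congruence with $\operatorname{diag}(M^{-1},Y^{-1},I,I)$ and a Schur complement give, for $(x,e)\neq0$,
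$$x^{\circ T}P(x^+)^{-1}x^\circ+z^TDY^{-1}Dz<V(x)+e^TY^{-1}e. \tag{15}$$
The underlying matrix inequality is strict for all membership values, which range over a compact set. So (15) survives multiplying its first term by $1+\varepsilon$ and $V(x)$ by $1-\eta$, for small $\varepsilon,\eta>0$. Young's inequality applied to $x^\circ+w$ then gives (2). We have proved the following.

**Theorem 3.** *Let Assumption 1 hold, with $G(x)=B(x)F(x)$, and let $\mathcal L_N(\tau,\lambda)>1$. If (12) is feasible with (14), then (13) and (4) ensure (9) for every sufficiently large $r$.*

For $\lambda=\tau$, the second family in (12) follows from the first. The conditions are then the usual scaled small-gain LMIs, with each $L_j$ divided by any number smaller than $\kappa_N$.

### 5.2. Sector-bounded Nonlinearities

We now drop the matching condition and assume that $|\varphi_j(z_j)|\le S_j|z_j|$ with known $S_j$. If $\varphi(0)=0$, one may take $S_j=L_j$. Apply (13) with $F(x)=\sum_i\mu_i(x)\bar F_iY^{-1}$, where the $\bar F_i$ are new variables. Then
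$$x^\circ=(A+BK)x+BFe+(G-BF)\varphi .$$
Fix $\chi>0$, let $D=\operatorname{diag}\big(\sqrt{\tau L_j^2+\chi S_j^2}\big)$, and take
$$Q_{ip\ell}=\begin{bmatrix}R_i&*&*&*&*\\0&Y&*&*&*\\0&0&\chi Y&*&*\\A_iM+B_i\bar K_p&B_i\bar F_p&G_iY-B_i\bar F_p&P_\ell&*\\DCM&0&0&0&Y\end{bmatrix}. \tag{16}$$
The same steps give (15) with the extra term $\chi\varphi^TY^{-1}\varphi$ on the right. By the sector bound, this term is at most $\chi\sum_j\nu_jS_j^2z_j^2$, which cancels the extra part of $z^TDY^{-1}Dz$. Hence (2) holds again.

**Theorem 4.** *Let Assumption 1 hold, with $|\varphi_j(z_j)|\le S_j|z_j|$, and let $\mathcal L_N(\tau,\lambda)>1$ and $\chi>0$. If (12) is feasible with (16), then (13) and (4) ensure (9) for every sufficiently large $r$.*

## 6. Optimality of the Margin

We now show that (6) cannot be improved, even by a controller that knows the plant, stores its whole history and probes deliberately. Since (2) implies (3) with $\lambda_j=\tau_j$, only $\tau\le\lambda$ needs to be considered.

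**Theorem 5.** *Fix $s$, the set of odd components, and $0<\tau\le\lambda$. Let $L_1=\dots=L_s=L$. There is a plant (1), with $B=G$ constant and of full column rank and with $A(x)$ continuous, such that:*

*(a) For every $t\in(0,1)$, the law $u=-\hat\varphi$ satisfies Assumption 2 with $\tau_j=t\tau$ and $\lambda_j=t\lambda$. Hence Theorem 2 applies whenever $L<\mathcal L_N(\tau,\lambda)$.*

*(b) If $L\ge\mathcal L_N(\tau,\lambda)$, there is an initial state with the following property. For every deterministic causal controller, some $\varphi$ satisfying Assumption 1 and $\varphi(0)=0$ makes the state diverge exponentially with $w=0$.*

*Proof.* List the $s$ coordinate vectors of $\mathbb R^s$, together with the negatives of those whose component is not known to be odd. Call them $v_0,\dots,v_{N-1}$, and extend the list periodically. Let $v:\mathbb R\to\mathbb R^s$ interpolate linearly the values $v(i/N)=v_i$. It has period one and norm at most one. For any vector $p$, put $\vartheta(p)=\|p\|^2/\max\{1,\|p\|\}$. Thus $\vartheta(p)\le\|p\|$, with equality if $\|p\|\ge1$.

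The state is $x=(\zeta,\xi,y)\in\mathbb R^s\times\mathbb R^s\times\mathbb R$, the premise vector is $z=\zeta/\sqrt\lambda$, and the undisturbed dynamics are
$$\zeta^+=(1-\|\zeta\|)_+\,\vartheta(\xi,y)\,v(\mathbf 1^T\xi),\qquad \xi^+=u+\varphi(z),\qquad y^+=\sqrt{1-\tau/\lambda}\;\vartheta(\zeta). \tag{17}$$
Writing $\vartheta(p)=(p^T/\max\{1,\|p\|\})\,p$ puts (17) in the form (1), with $A(x)$ continuous and bounded. It therefore has a TS representation [4].

(a) For $\beta>1$, let $V=\|\zeta\|^2+\beta(\|\xi\|^2+y^2)$. With $u=-\hat\varphi$ and $w=0$,
$$V(x^+)\le\|\xi\|^2+y^2+\beta\|e\|^2+\beta(1-\tau/\lambda)\|\zeta\|^2\le\beta^{-1}V(x)+\beta\left(\|e\|^2-t\tau\|z\|^2\right),$$
provided that $\beta^2(1-(1-t)\tau/\lambda)\le1$. Choose such a $\beta\in(1,1/t)$. By Young's inequality, a disturbance multiplies this bound by $1+\varepsilon$ and adds a multiple of $\|w\|^2$. For small $\varepsilon$, we get (2) with $\nu_j=(1+\varepsilon)\beta\le1/t$. Then (3) follows from $V\ge\lambda\|z\|^2$.

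(b) We may take $L=\mathcal L_N(\tau,\lambda)$. Let $\rho$ attain the minimum in (6), and put
$$g=L(1-\rho^{-N}),\qquad b=\frac{g}{\tau+\lambda(\rho-1)} .$$
These numbers satisfy
$$g^2+\lambda-\tau=\lambda\rho^2,\qquad g^2b-g=\lambda\rho(\rho-1)b. \tag{18}$$
Choose $a_0\ge\max\{(\rho^N-1)b,\ \lambda^{-1/2},\ 1/g\}$ and $x_0=(\sqrt\lambda\,a_0v_0,0,0)$. Set $\varphi(0)=0$, and $a_i=0$ for $i<0$. We assign values of $\varphi$ inductively so that, for all $i\ge0$,
$$z_{2i}=a_iv_i,\qquad z_{2i+1}=0,\qquad a_{i+1}+b\ge\rho(a_i+b). \tag{19}$$

Suppose that the construction has reached $z_{2i}=a_iv_i$, and let $j$ be the nonzero coordinate of $v_i$. On this half-line, $\varphi_j$ has been assigned only up to distance $a_{i-N}$ from the origin. We have
$$L(a_i-a_{i-N})\ge g(a_i+b)\ge1 .$$
For $i\ge N$, the first inequality follows from (19). For $i<N$, it follows from the choice of $a_0$.

The input $u_{2i}$ is determined by the values already assigned. The new value of $\varphi_j$ may be any number within $L(a_i-a_{i-N})$ of the previous one on this half-line. So coordinate $j$ of $\xi_{2i+1}$ ranges over an interval of length at least $2g(a_i+b)$, while the other coordinates are fixed. One endpoint of this interval has modulus at least $g(a_i+b)$. In the interval, and within distance one of that endpoint, choose a value for which
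$$\mathbf 1^T\xi_{2i+1}\equiv\frac{i+1}{N}\pmod 1 .$$
Since $\|\zeta_{2i}\|\ge1$, the dynamics give
$$\zeta_{2i+1}=0,\qquad y_{2i+1}=\sqrt{\lambda-\tau}\,a_i,\qquad \|\xi_{2i+1}\|\ge g(a_i+b)-1 .$$

Define $a_{i+1}=\|(\xi_{2i+1},y_{2i+1})\|/\sqrt\lambda$. By (18), the vector $(g,\sqrt{\lambda-\tau})$ has norm $\rho\sqrt\lambda$. The Cauchy–Schwarz inequality and (18) give
$$a_{i+1}\ge\frac{g\,[g(a_i+b)-1]+(\lambda-\tau)a_i}{\lambda\rho}=\rho a_i+(\rho-1)b .$$
In particular $\sqrt\lambda\,a_{i+1}\ge1$, so (17) yields $z_{2i+2}=a_{i+1}v_{i+1}$ for any $u_{2i+1}$. This completes the induction.

Interpolate the assigned values linearly on each half-line, and extend the odd components by symmetry. The resulting functions are $L$-Lipschitz and reproduce the trajectory. By (19), it diverges exponentially. ∎

Since (6) is continuous in $\tau$, letting $\tau\downarrow0$ shows that the margin in Theorem 2 cannot be increased at $\tau=0$ either.

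*Remark.* For $s=1$ and $\tau=\lambda=1$, the coordinate $y$ can be deleted. What remains is the two-rule plant $\zeta^+=a(x)\xi$, $\xi^+=u+\varphi(\zeta)$, with $|a(x)|\le1$. Its critical Lipschitz constant is exactly $3\sqrt3/2$ when no symmetry is assumed.

For odd $\varphi$, even the linear plant $x^+=u+\varphi(x)$ is extremal. At $L=4$, choosing the endpoint of larger modulus gives $|x_{k+1}|\ge4(|x_k|-|x_{k-1}|)$, with $x_{-1}=0$. Hence $|x_{k+1}|\ge2|x_k|$ for all $k$.

*Remark.* Theorem 5 is a worst-case statement. A particular plant may tolerate more than (6), as the first-order plant of [6] does.

## 7. Numerical examples

The following margins are computed in closed form.

### 7.1. A non-minimum-phase plant

Let $x_1^+=a_1x_1+a_2x_2+u+\varphi(z)$, $x_2^+=x_1$ and $z=x_1-2x_2$. The law $u=(\tfrac12-a_1)x_1-a_2x_2-\hat\varphi$ gives
$$T(q)=\frac{q-2}{q(q-1/2)},\qquad \|T\|_\infty=2 .$$
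For any stabilizing linear time-invariant feedback, $qT(q)$ equals one at infinity and vanishes at $q=2$. By the Schwarz lemma, this gain cannot be reduced. The best such small-gain design therefore certifies $L<0.5$. Corollary 1 certifies $L<3\sqrt3/4\approx1.30$, and $L<2$ for odd $\varphi$.

### 7.2. A slow inner loop

Let $x^+=0.99x+u+\varphi(x)$, where the pole is set by an existing controller that is not to be retuned. With $u=0$, the function $\varphi(x)=Lx$ destabilizes the loop for every $L>0.01$. With $u=-\hat\varphi$, Corollary 2 certifies $L<2\sqrt{1-0.99^2}\approx0.282$. The ratio of the two margins grows without bound as the pole approaches one.

### 7.3. A mismatched coupling

Let $z^+=z+u-2\varphi(z)$ and $y^+=ay+\varphi(z)$, with $|a|<1$ and $\varphi(0)=0$. The nonlinearity also drives a state that has no actuator. The first Markov parameter from $\varphi$ to $z$ is $-2$, so a small-gain design cannot certify more than $L<0.5$.

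Take $u=-z+2\hat\varphi$ and $V=z^2+\varepsilon y^2$. Without disturbances,
$$V(x^+)\le4e^2+\varepsilon|a|y^2+\frac{\varepsilon L^2}{1-|a|}z^2 .$$
For small $\varepsilon$ and $\eta$, Young's inequality gives Assumption 2 with $\tau_1=\lambda_1$ arbitrarily close to $1/4$. The certified margin is again $3\sqrt3/4$, or $2$ for an odd coupling.

## 8. Conclusion and future works

For Lipschitz nonlinearities of one variable each, formula (6) gives exactly how much uncertainty adaptation can be guaranteed to handle, given the $\ell_2$ and energy-to-peak gains in a dissipation certificate. The margin is attained by a local, constant-consequent fuzzy model with boundedly many rules, and the gains can be designed offline.

Three questions remain open. First, the number of rules given by the proof is very conservative, and the smallest sufficient number is unknown. Second, for linear time-invariant plants with one matched nonlinearity, the best universal factor over the $H_\infty$ margin is $4$ in the odd case. Without symmetry, our results and [6] only place it between $3\sqrt3/2$ and $3/2+\sqrt2$. Third, Theorem 1 uses the order of the real line, and the sharp margin for a nonlinearity of several premise variables has yet to be found.
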